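# Optimality and Suboptimality of Second-Order Sampling for Narrowband Periodic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian periodic signal with $N\ge2$ harmonics $N_1,\dots,N_2$ is to be recovered from $2N$ noisy samples. We ask whether second-order sampling, which interleaves two uniform sequences, has the least distortion among all sampling sets. The band is assumed narrow: $N_1\ge N^\gamma$ for an absolute constant $\gamma$. The answer depends on the distance $\theta$ from $(N_1+N_2)/N$ to the nearest integer. At every noise level, all optimal sets are second-order if $0<\theta\le1/20$, and none is if $\theta\ge1/4$. For $\theta=1/2$, every optimal set consists of four uniform sequences. For all $\theta>0$, the leading term of the excess over the known lower bound is the minimum of an explicit discrete energy, and the best second-order set is a local minimum exactly when $\theta<4/(4+\pi^2)$. For $0<\theta\le 1/20$, no sampling set minimizes both the mean and the variance of the distortion.

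## 1 Introduction

A real bandpass signal can be recovered from samples taken at twice its bandwidth, the Landau rate. Uniform sampling achieves this only for special positions of the band. Kohlenberg's *second-order sampling* [2], which uses a uniform sequence and a delayed copy of it, achieves it for every position. With a delay of a quarter of the carrier period, it is known as quadrature sampling [3]. When the samples are noisy, it is natural to ask whether this classical pattern is the best one.

Mohammadi and Marvasti [1] introduced a model in which the question has a precise meaning. They determine the optimal distortion when the samples can be made uncorrelated or can form a tight frame. At the Landau rate this is possible only for *aligned* bands, and their optimal set is then second-order. For all other bands they obtain bounds that do not meet. We study the optimum in this remaining case.

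**System Model:** The signal has period $T$ and independent Gaussian Fourier coefficients on $N=N_2-N_1+1$ consecutive harmonics. It is observed in Gaussian noise at $2N$ freely chosen times. We minimize either the mean $\mathsf D$ or the variance $\mathsf V$ of the squared reconstruction error. The position of the band is described by
$$c=\frac{N_1+N_2}{N},\qquad \theta=\operatorname{dist}(c,\mathbb Z)\in[0,\tfrac12].$$
The aligned case is $\theta=0$.

**Overview of Main Results:** We assume $N\ge2$, $\theta>0$ and $N_1\ge N^\gamma$, where $\gamma$ is an absolute constant that we do not compute. The following hold for both criteria and every noise level.

- Every optimal set consists of $N$ nearly quadrature pairs. The relative excess over the lower bound of [1] has order $\theta/c^2$ at a fixed SNR, and its leading coefficient is the minimum of a discrete energy.
- If $\theta\le1/20$, second-order sampling is exactly optimal, and nothing else is.
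- If $\theta\ge1/4$, it is never optimal. At $\theta=1/2$ the optimal pattern has twice the period and removes about 30% of the excess.
- The best second-order set is locally optimal exactly when $\theta<4/(4+\pi^2)=0.288\ldots$.

For large $N$, the second and third statements cover about one tenth and one half of the band positions $N_1\ge N^\gamma$. We do not decide whether second-order sampling is globally optimal for $1/20<\theta<1/4$.

The authors of [1] raise the possibility that minimizing the mean conflicts with minimizing the variance, although the two optima agree in every case they solve. We show that the conflict occurs throughout the range $\theta\le1/20$.

**Proof technique:** We reduce the problem to an energy that depends on the displacements of the $N$ pairs, and estimate this energy by Fourier analysis. A convexity argument then transfers the symmetry of its minimizer to the exact problem.

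**Related works:** The model of [1] is extended to several correlated signals in [4]. The spectrum of a second-order set (Lemma 7) is essentially classical [2], and the noise sensitivity of multicoset patterns is studied in [5].

The aperiodic counterpart of our problem concerns exponentials on two intervals, where Łaba [6] characterized the existence of an orthogonal basis. The closest results are those of Huang [7], [8]. In [7], two shifted lattices are shown to give the best ratio of Riesz bounds when the gap is shorter than each of two equal intervals. In [8], the best ratio and the least density of a tight frame are found for every gap. That paper also estimates the order of the loss in a Gram determinant at the critical density. Thus the existence of a loss away from alignment is not new. To our knowledge, neither the minimizers of an averaged criterion nor the failure of second-order sampling to minimize it have been established before.

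Several ideas used here have precedents. Gram matrices are expanded around a uniform grid in [9]. Lemma 2 follows the linear programming method for energy minimization [10]. Lemmas 1 and 2 are discrete relatives of the bound on the degree of a circle map by its $H^{1/2}$ energy [11]. The competition within our energy resembles that in the Frenkel–Kontorova model [12].

**Organization of the Paper:** Section 2 fixes the model and Section 3 introduces the energy. Sections 4 and 5 state the results and two extensions. Appendix A studies the energy, and Appendix B contains the remaining proofs.

| Notation | Description |
|---|---|
| $q$ | $SNR/(1+SNR)$, where $SNR=N\mathsf p/\sigma^2$ |
| $m,\ m'$ | The two integers adjacent to $c$, at distances $\theta$ and $1-\theta$ |
| $\theta_*$ | $4/(4+\pi^2)$ |
| $\Vert\xi\Vert,\ b(\xi)$ | Distance from $\xi$ to $\mathbb Z$, and $\Vert\xi\Vert(1-\Vert\xi\Vert)$ |
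| $e(\xi)$ | $\exp(2\pi i\xi)$ |
| $\langle f_n\rangle$ | Average of an $N$-periodic sequence |

*Table 1: Notation.*

## 2 Problem Definition

We choose the unit of time so that $T=N$. The signal is
$$S(t)=\sum_{\ell=N_1}^{N_2}\big[A_\ell\cos(2\pi\ell t/N)+B_\ell\sin(2\pi\ell t/N)\big],$$
with independent $\mathcal N(0,\mathsf p)$ coefficients. A *sampling set* is a list of $2N$ times $t_i\in\mathbb R/N\mathbb Z$. We observe $S(t_i)+Z_i$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. No pre-sampling filter is used, since a passive filter cannot help [1, Theorem 2].

Let $\hat S$ be the conditional mean of $S$ given the observations. Then $\mathsf D$ and $\mathsf V$ are the mean and variance of
$$\frac1N\int_0^N|\hat S(t)-S(t)|^2\,dt,$$
and $\mathsf D_{\min},\mathsf V_{\min}$ are their minima over all sampling sets. Unless a criterion is named, "optimal" refers to either one, held fixed throughout the statement. The lower bounds of [1] are
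$$\mathsf D_0=\frac{N\mathsf p}{1+SNR},\qquad \mathsf V_0=\frac{N\mathsf p^2}{(1+SNR)^2}.$$
The variance formulas in [1] carry an additional factor of 2, which does not affect the optimal sets.

A set is *second-order* if it is a translate of
$$\Lambda_\tau=\{n,\ n+\tau:\ 0\le n<N\}$$
for some $\tau\in[0,\frac12]$. Equivalently, it is invariant under translation by $1$.

## 3 Overview of Proof Techniques

The normalized autocorrelation of the signal is
$$K(t)=\frac1N\sum_{\ell=N_1}^{N_2}\cos\frac{2\pi\ell t}{N}=K_0(t)\cos\pi ct,\qquad K_0(t)=\frac{\sin\pi t}{N\sin(\pi t/N)}.$$
Let $E$ be the matrix with zero diagonal and off-diagonal entries $K(t_i-t_j)$. As recalled in Appendix B.1,
$$\mathsf D=\frac{\mathsf D_0}{2N}\operatorname{tr}(I+qE)^{-1},\qquad \mathsf V=\frac{\mathsf V_0}{2N}\operatorname{tr}(I+qE)^{-2}.\tag{1}$$

Two samples are uncorrelated when their distance is an integer not divisible by $N$, or an odd multiple of the quarter carrier period $1/(2c)$. This suggests the *paired sets*
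$$\Lambda(x,d)=\Big\{n+\frac{x_n\pm d_n/2}{c}:\ 0\le n<N\Big\},$$
where $x,d$ are real $N$-periodic sequences. Quadrature sampling has $x_n=0$ and $d_n=\frac12$.

Write an $N$-periodic sequence as $f_n=\sum_\xi\hat f(\xi)e(n\xi)$, where $\xi$ runs over $\frac1N\mathbb Z/\mathbb Z$. Define
$$\mathcal H(f)=\sum_\xi b(\xi)|\hat f(\xi)|^2.$$
For $d_n=\frac12$, the excess distortion of $\Lambda(x,d)$ is proportional, to leading order, to the energy
$$W(x)=16\,\mathcal H(x)+\mathcal H(u),\qquad u_n=e(cn+x_n).\tag{2}$$
The first term favors equally spaced pairs. The second favors pairs that meet the carrier at the same phase. Both can vanish only if $\theta=0$.

Second-order sampling has energy $W(0)=b(\theta)=\theta(1-\theta)$. We compare this with
$$w=\min_x W(x),$$
which depends only on $N$ and $\theta$.

## 4 Main Results

There is an absolute constant $\gamma$ such that the results below hold, for all $\mathsf p,\sigma>0$, under the assumption
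$$N\ge2,\qquad \theta>0,\qquad N_1\ge N^\gamma.\tag{$\star$}$$

### 4.1 The optimal distortion to leading order

**Theorem 1.** *Assume $(\star)$. Then*
$$\mathsf D_{\min}=\mathsf D_0\Big(1+\frac{\pi^2q^2}{4c^2}(w+\varepsilon_1)\Big),\qquad \mathsf V_{\min}=\mathsf V_0\Big(1+\frac{3\pi^2q^2}{4c^2}(w+\varepsilon_2)\Big),$$
*where $|\varepsilon_1|,|\varepsilon_2|\le c^{-1/5}$, and*
$$\tfrac12\theta(1-\theta)\le w\le\theta(1-\theta).$$
*Every optimal set is a translate of some $\Lambda(x,d)$ with $|d_n-\frac12|\le1/c$ for all $n$ and $W(x)\le w+c^{-1/5}$.*

*The minima over second-order sets obey the same two formulas with $\theta(1-\theta)$ in place of $w$.*

The proof is in Appendix B.4. To leading order, no sampling set can remove more than half of the excess of second-order sampling.

### 4.2 Optimality of second-order sampling

**Theorem 2.** *Assume $(\star)$ and $\theta\le1/20$. Then every optimal set is second-order. With $F_1(z)=1/(1-z)$,*
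$$\frac{\mathsf D_{\min}}{\mathsf D_0}=\min_{0\le\tau\le1/2}\Big[(1-\theta)F_1(q^2\cos^2\pi m\tau)+\theta F_1(q^2\cos^2\pi m'\tau)\Big].\tag{3}$$
*The same formula with $F_2(z)=(1+z)/(1-z)^2$ gives $\mathsf V_{\min}/\mathsf V_0$.*

The proof is in Appendix B.5. Formula (3) has no error term: the search over $2N$ times reduces to the choice of one delay, although the lower bound $\mathsf D_0$ is not attained. For example, the theorem applies when $N\ge20$ and $N_1\ge N^\gamma$ is a multiple of $N$, since then $\theta=1/N$.

### 4.3 Suboptimality of second-order sampling

**Theorem 3.** *Assume $(\star)$ and $\theta\ge1/4$.*

1. *No optimal set is second-order, and*
$$w\le\frac{8}{4+\pi^2}\sum_{k\ge1}\frac{b(k\theta)}{k^2}\le0.997\,\theta(1-\theta).\tag{4}$$
2. *If $N$ is prime, no optimal set is invariant under a nonzero translation of $\mathbb R/N\mathbb Z$.*
3. *If $\theta=1/2$, every optimal set is a union of four uniform sequences of $N/2$ points, and*
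$$w=\min_a\big(a^2+\tfrac14\cos^2\pi a\big)=0.1735\ldots.$$

The proof is in Appendix B.5. The first bound in (4) comes from a sawtooth displacement, $x_n=-(1-\theta_*)\{cn\}$ with $\{\cdot\}$ the fractional part, or from its mirror image. The constant $0.997$ is only a convenient uniform bound. The middle term of (4) is about $0.95\,\theta(1-\theta)$ at $\theta=1/4$ and $0.84\,\theta(1-\theta)$ at $\theta=1/3$.

### 4.4 Local optimality

**Proposition 1.** *Assume $(\star)$, and let $\Lambda$ be best among second-order sets. If $\theta<\theta_*$, then $\Lambda$ is a strict local minimum among all sampling sets, modulo translation. If $\theta>\theta_*$, it is not a local minimum.*

The proof is in Appendix B.6. Thus for $1/4\le\theta<\theta_*$, second-order sampling can be improved, but not by any sufficiently small change of the sampling times.

## 5 Extensions

### 5.1 Mean versus variance

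**Proposition 2.** *Assume $(\star)$ and $\theta\le1/20$. At a given SNR, no sampling set minimizes both $\mathsf D$ and $\mathsf V$. Moreover, no sampling set minimizes $\mathsf D$ at two different SNRs.*

The proof is in Appendix B.7. The competing optimal delays are distinct, although all equal $1/(2c)$ to leading order.

### 5.2 Least-squares reconstruction

Suppose the coefficients are deterministic and are estimated by least squares. Then (1) holds with $q=1$, $\mathsf D_0=\sigma^2$ and $\mathsf V_0=\sigma^4/N$, where singular designs have infinite cost. All estimates below are uniform for $0<q\le1$. Hence Theorems 1–3 and Proposition 1 also hold in this setting. In particular, under $(\star)$ they describe the A-optimal $2N$-point designs for regression on these harmonics.

# Appendix

We write $X=O^*(Y)$ if $|X|\le N^aY$ for an absolute constant $a$ independent of $\gamma$. Since $N\ge2$, this absorbs numerical constants. Only finitely many such estimates occur, and $\gamma$ is chosen last. As $c\ge N^{\gamma-1}$, each term $O^*(c^{-\kappa})$ with fixed $\kappa>0$ is then smaller than any fixed negative power of $N$ with which it is compared. Note that $N\theta$ is an integer, so $\theta\ge1/N$.

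## A The Discrete Energy

The identity $\sum_{k\ge1}(1-\cos2\pi k\xi)/k^2=\pi^2b(\xi)$ gives
$$\mathcal H(f)=\frac1{2\pi^2}\sum_{k\ge1}\frac{\langle|f_{n+k}-f_n|^2\rangle}{k^2}=\frac1{4\pi^2N}\sum_{n\ne n'}\omega_{n-n'}|f_n-f_{n'}|^2.\tag{5}$$
Here $n,n'$ run modulo $N$, and
$$\omega_k=\sum_{j\in\mathbb Z}\frac1{(k+jN)^2}=\frac{\pi^2}{N^2\sin^2(\pi k/N)}.$$
In particular,
$$\max_{n,n'}|f_n-f_{n'}|^2=O^*(\mathcal H(f)).\tag{6}$$

Adding a constant to $x$ does not change $W$, so (6) shows that the minimum $w$ is attained. Replacing $(c,x)$ by $(-c,-x)$ does not change $W$ either. In this appendix we may therefore take $u_n=e(\theta n+x_n)$.

**Lemma 1.** *For every $x$, $W(x)\ge\frac12b(\theta)$.*

**Proof.** Let $X$ be the Hermitian matrix with eigenvectors $(e(n\xi))_n$ and eigenvalues $\xi=0,\frac1N,\dots,\frac{N-1}N$. Then $e(X)$ is the cyclic shift $(f_n)\mapsto(f_{n+1})$. Put $U=\operatorname{diag}(u_n)$ and $X'=U^*XU$. In the Fourier basis,
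$$\|X'-X\|_F^2=\|XU-UX\|_F^2=\sum_{\xi,\zeta}(\{\xi+\zeta\}-\xi)^2|\hat u(\zeta)|^2=N\mathcal H(u).$$

The path $s\mapsto e(X+s(X'-X))\,e(-X)$, $0\le s\le1$, lies in $SU(N)$. By Duhamel's formula, its length in the Frobenius metric is at most $2\pi\|X'-X\|_F$. It joins $I$ to $\operatorname{diag}(e(\theta+g_n))$, where $g_n=x_{n+1}-x_n$.

For a bi-invariant metric on a compact group, geodesics from $I$ are one-parameter subgroups [13, §21]. A shortest path with the same endpoints is therefore $s\mapsto e(sY)$, with $Y$ Hermitian and traceless. The eigenvalues of $Y$ are $\theta+g_n-k_n$, where the $k_n$ are integers with $\langle k_n\rangle=\theta$. Comparing lengths gives
$$\mathcal H(u)\ge\langle(\theta+g_n-k_n)^2\rangle.$$
Also $4b(\xi)\ge|\sin\pi\xi|\ge\sin^2\pi\xi$, so $16\mathcal H(x)\ge\langle g_n^2\rangle$. Since $k_n^2\ge k_n$,
$$W(x)\ge\tfrac12\langle(\theta-k_n)^2\rangle\ge\tfrac12(\theta-\theta^2).\qquad\square$$

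**Lemma 2.** *If $\theta\le1/20$, then $W(x)\ge b(\theta)+\frac15\mathcal H(x)$ for every $x$.*

**Proof.** Put $y=2\pi x$ and $v_n=\exp(iy_n)$. Since $16-8\pi^2/5>1/5$, it suffices to prove
$$\tfrac25\mathcal H(y)+\mathcal H(u)\ge b(\theta).\tag{7}$$

*Step 1: reduction to one variable.* For all real $\delta$,
$$\delta^2\ge\pi(\delta-\sin\delta),\qquad \delta^2\ge2(1-\cos\delta).\tag{8}$$
The first inequality says $\sin\delta\ge\delta(\pi-\delta)/\pi$, which is symmetric about $\pi/2$. It follows from $\sin\delta\ge\delta$ for $\delta\le0$, and from $\sin\delta\ge\delta-\delta^3/6$ on $[0,\pi/2]$.

Choose weights $(\lambda_k)_{k\ge1}=(1,\dots,1,\lambda,0,0,\dots)$, with $0\le\lambda\le1$, such that
$$\sum_k\frac{\lambda_k}{k}=\frac52(1-2\theta).$$
The right side lies in $[2.25,2.5]$. Hence $\lambda_1=\dots=\lambda_4=1$, $\lambda_7\le0.35$, and $\lambda_k=0$ for $k\ge8$. Define
$$P(\xi)=\frac1{5\pi}\sum_k\lambda_k\frac{\sin2\pi k\xi}{k^2},\qquad R(\xi)=\frac2{5\pi^2}\sum_k(1-\lambda_k)\frac{1-\cos2\pi k\xi}{k^2}\ge0.$$

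Apply the two inequalities (8), with weights $\lambda_k$ and $1-\lambda_k$, to $\delta=y_{n+k}-y_n$. We have $\langle\delta\rangle=0$ and $\langle\exp(i\delta)\rangle=\sum_\xi|\hat v(\xi)|^2e(k\xi)$. By (5),
$$\tfrac25\mathcal H(y)\ge\sum_\xi|\hat v(\xi)|^2\big(R(\xi)-P(\xi)\big).$$
Moreover, $\mathcal H(u)=\sum_\xi|\hat v(\xi)|^2b(\theta+\xi)$ and $\sum_\xi|\hat v(\xi)|^2=1$. So (7) follows if
$$G(\xi):=b(\theta+\xi)-b(\theta)+R(\xi)-P(\xi)\ge0\qquad(|\xi|\le\tfrac12).$$

*Step 2: estimates.* From now on $0\le\xi\le\frac12$. Put
$$\Gamma(\xi)=(1-2\theta)\xi-P(\xi)=\frac1{5\pi}\sum_k\lambda_k\frac{2\pi k\xi-\sin2\pi k\xi}{k^2}.$$
Then
$$G(\xi)=R(\xi)-\xi^2+\Gamma(\xi),\qquad G(-\xi)=R(\xi)-\xi^2-\Gamma(\xi)+2(\xi-\theta)_+.$$
The bounds $1-\cos\delta\le\delta^2/2$ and $\delta-\sin\delta\le\delta^3/6$ give
$$R(\xi)-\xi^2\ge0.4\,\xi-\alpha\xi^2,\qquad 0\le\Gamma(\xi)\le\beta\xi^3,$$
where $\alpha=\frac75+\frac45\sum\lambda_k$ and $\beta=\frac{4\pi^2}{15}\sum k\lambda_k$.

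We always have $\alpha\le6.48$ and $\beta\le61.8$. If $\theta\ge0.04$, then $\lambda_6\le0.1$, so $\alpha\le5.48$ and $\beta\le41.1$. Treating $\theta\le0.04$ and $\theta\ge0.04$ separately, we obtain
$$\alpha\theta\le0.28,\qquad\beta\theta^2\le0.11.$$

*Step 3: negative arguments.*

- For $\xi\le\theta$, we have $G(-\xi)\ge\xi(0.4-0.28-0.11)\ge0$.
- On $[\theta,2\theta]$, the lower bound $0.4\xi-\alpha\xi^2-\beta\xi^3+2(\xi-\theta)$ is concave. It is nonnegative at $\theta$, and at least $2\theta(1.4-0.56-0.44)>0$ at $2\theta$.
- For $\xi\ge2\theta$, we have $b(\theta-\xi)\ge b(\theta)$, so $G(-\xi)\ge P(\xi)$. The Fejér–Jackson inequality [14] states that $\sum_{k\le j}(\sin k\phi)/k\ge0$ for all $j$ and $0\le\phi\le\pi$. Since $\lambda_k/k$ is nonincreasing, summation by parts gives $P(\xi)\ge0$.

*Step 4: positive arguments.* The product formula for the sine gives $\delta-\sin\delta\ge\delta^3/\pi^2$ on $[0,\pi]$. Using the terms $k\le4$, we get $\Gamma(\xi)\ge16\xi^3$ for $\xi\le\frac18$.

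- For $\xi\le\frac1{16}$, we have $G(\xi)\ge\xi(0.4-6.48\xi+16\xi^2)\ge0$.
- For $\frac1{16}\le\xi\le\frac18$, we have $G(\xi)\ge16\xi^3-\xi^2\ge0$.
- For $\xi\ge\frac18$, we have $0.9\xi-\xi^2>0.096$, while $P(\xi)<1.5/(5\pi)<0.096$. Hence $G(\xi)>0$. $\square$

The next lemma shows that a displacement which aligns the phases can be improved by shrinking it.

**Lemma 3.** *If every $u_n$ is within $\epsilon$ of $u_0$ or $-u_0$, then*
$$W((1-\theta_*)x)\le W(x)-16\theta_*\mathcal H(x)+O(\epsilon).$$

**Proof.** The new phase sequence is $u_ne(-\theta_*x_n)$. Let $\tilde u_n\in\{\pm u_0\}$ be within $\epsilon$ of $u_n$. By (5), replacing $u$ by $\tilde u$ changes both phase energies by $O(\epsilon)$. Whether $\tilde u_n$ and $\tilde u_{n'}$ are equal or opposite,
$$|\tilde u_ne(-\theta_*x_n)-\tilde u_{n'}e(-\theta_*x_{n'})|^2\le|\tilde u_n-\tilde u_{n'}|^2+4\pi^2\theta_*^2(x_n-x_{n'})^2.$$
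Now use (5) and the identity $16(1-\theta_*)^2+4\pi^2\theta_*^2=16(1-\theta_*)$. $\square$

**Lemma 4.** *If $\theta\ge1/4$, then (4) holds.*

**Proof.** Take $x_n=-\{n\theta\}$, so that $u_n=1$. The difference $x_n-x_{n+k}$ takes only the values $\{k\theta\}$ and $\{k\theta\}-1$, and has mean zero. Its mean square is therefore $b(k\theta)$. Thus $W(x)=16\mathcal H(x)=\frac8{\pi^2}\sum_kb(k\theta)/k^2$. Lemma 3 with $\epsilon=0$ gives the first inequality.

Since $8(1.727)/(4+\pi^2)<0.997$, it remains to show that
$$\sum_{k\ge2}\frac{b(k\theta)}{k^2}\le0.727\,b(\theta).$$
For $\theta\ge\frac13$, the left side is at most $\frac14(\frac{\pi^2}6-1)<0.1613$, and the right side exceeds $0.1615$.

For $\theta=\frac14+s$ with $0\le s\le\frac1{12}$, we evaluate the terms $k\le5$ and use $b\le\frac14$ for the others. The left side is at most
$$\frac1{16}+\frac1{48}+\frac3{400}+\frac14\sum_{k\ge6}\frac1{k^2}+\frac{11}{60}s-4s^2\le0.1362+\frac{11}{60}s-4s^2.$$
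This is less than $0.727(\frac3{16}+\frac s2-s^2)=0.727\,b(\theta)$. $\square$

**Lemma 5.** *Let $\theta=\frac12$. Let $a_*=0.3363\ldots$ be the positive solution of $\pi\sin2\pi a=8a$, and put $x_n^*=(-1)^na_*/2$. Then*
$$w=W(\pm x^*)=\min_a\big(a^2+\tfrac14\cos^2\pi a\big).$$
*Every $x$ of mean zero satisfies*
$$\min_\pm\max_n|x_n\mp x_n^*|^2=O^*(W(x)-w).$$
*The quadratic term of the Taylor expansion of $W$ at $\pm x^*$ is at least $16\mathcal H$.*

**Proof.** Here $N$ is even. By (5),
$$W(x)=\frac1{2\pi^2}\sum_{k\ge1}\frac{\langle\psi_k(x_{n+k}-x_n)\rangle}{k^2},\qquad
\psi_k(a)=\begin{cases}16a^2+4\sin^2\pi a,&k\text{ even},\\16a^2+4\cos^2\pi a,&k\text{ odd}.\end{cases}$$
For even $k$, the only minimum is at $0$. For odd $k$, the point $0$ is a local maximum, and the other critical points solve $\sin(2\pi a)/(2\pi a)=4/\pi^2$. They are $\pm a_*$, with $\frac14<a_*<\frac12$. At each of these minima, $\psi_k''\ge32$.

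The sequences $\pm x^*$ minimize all terms simultaneously. This proves the first and last assertions, using $\sum_{k\text{ odd}}k^{-2}=\pi^2/8$.

Next, $\psi_1(a)-\psi_1(a_*)$ is at least a constant times $(|a|-a_*)^2$. The terms $k=1,2$ therefore show that $(|x_{n+1}-x_n|-a_*)^2$ and $(x_{n+2}-x_n)^2$ are $O^*(W(x)-w)$ for all $n$. This gives the middle assertion. $\square$

## B Proofs

### B.1 Matrix form of the problem

Let $Q$ be the square matrix taking the Fourier coefficients to the noiseless samples. Then $QQ^{\mathsf T}=N(I+E)$. The error in the coefficients is Gaussian with covariance $C_e=\mathsf p\sigma^2(\mathsf pQ^{\mathsf T}Q+\sigma^2I)^{-1}$. By Parseval's identity, $\mathsf D=\frac12\operatorname{tr}C_e$ and $\mathsf V=\frac12\operatorname{tr}C_e^2$. This gives (1).

Define
$$\Phi_1(z)=\frac{z^2}{1+qz},\qquad\Phi_2(z)=\frac{z^2(3+2qz)}{3(1+qz)^2},\qquad J_\nu=\frac{2c^2}{\pi^2N}\operatorname{tr}\Phi_\nu(E).$$
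Since $\operatorname{tr}E=0$, equation (1) becomes
$$\mathsf D=\mathsf D_0\Big(1+\frac{\pi^2q^2}{4c^2}J_1\Big),\qquad\mathsf V=\mathsf V_0\Big(1+\frac{3\pi^2q^2}{4c^2}J_2\Big).\tag{9}$$
We write $J$ for either $J_1$ or $J_2$.

The spectrum of $E$ lies in $[-1,2N-1]$, where $\Phi_\nu(z)\ge z^2/(3N)$. Also $\Phi_\nu(z)=z^2+O(|z|^3)$ for complex $|z|\le\frac12$, uniformly in $q$. Consequently,
$$J\le1\ \Longrightarrow\ \|E\|_F=O^*(1/c)\ \Longrightarrow\ J=\frac{2c^2}{\pi^2N}\operatorname{tr}E^2+O^*(1/c).\tag{10}$$

### B.2 Expansion for paired sets

**Lemma 6.** *Let $1\le L\le c^{1/4}$, $|x_n|\le L$ and $0\le d_n\le2L$. Suppose $d_n=\bar d_n+\eta_n/c$, where $\bar d_n\in\{\frac12,\frac32,\dots\}$ and $\eta_n=O^*(1)$. Put*
$$r_n=2\bar d_n\sin\pi\bar d_n\in\{1,-3,5,-7,\dots\}.$$
*Then, with $u$ as in (2), the set $\Lambda(x,d)$ satisfies*
$$\frac{2c^2}{\pi^2N}\operatorname{tr}E^2=4\langle\eta_n^2\rangle+16\mathcal H(x)+\mathcal H(ru)+O^*(L^3/c).\tag{11}$$
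*When all $\bar d_n=\frac12$, write the cost as $J(x,\eta)$. On the cube $|x_n|,|\eta_n|\le1$, the function*
$$J(x,\eta)-W(x)-4\langle\eta_n^2\rangle$$
*and its partial derivatives of order at most two are $O^*(1/c)$.*

**Proof.** The entry joining the two points of pair $n$ satisfies
$$c^2K(d_n/c)^2=\pi^2\eta_n^2+O^*(L/c).$$
It occurs twice in $E$. These entries give the first term of (11).

Consider the point of pair $n$ with sign $a=\pm1$ and the point of pair $n'\ne n$ with sign $a'$. Put $\Delta=x_n-x_{n'}+(a\bar d_n-a'\bar d_{n'})/2$. Expanding $K_0$ at its simple zero $n-n'$, we find that $c^2$ times the squared entry is
$$\omega_{n-n'}\,\Delta^2\cos^2\pi\big(c(n-n')+\Delta\big)+O^*(L^3/c).$$

Let $\chi_n=\sin\pi\bar d_n=\pm1$. The squared cosine equals $\frac12+\frac12aa'\chi_n\chi_{n'}\operatorname{Re}(u_n\overline{u_{n'}})$. Furthermore,
$$\sum_{a,a'}\Delta^2=4(x_n-x_{n'})^2+\bar d_n^2+\bar d_{n'}^2,\qquad\sum_{a,a'}aa'\Delta^2=-2\bar d_n\bar d_{n'}.$$
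Hence
$$\sum_{a,a'}\Delta^2\cos^2\pi\big(c(n-n')+\Delta\big)=2(x_n-x_{n'})^2+\tfrac18|r_nu_n-r_{n'}u_{n'}|^2.$$
Summing over $n\ne n'$ and using (5) proves (11).

For the last assertion, extend $W$ to complex $x$ through (5), writing $|u_n-u_{n'}|^2$ as $2-2\cos2\pi(c(n-n')+x_n-x_{n'})$. The same expansion holds for complex $|x_n|,|\eta_n|\le2$, because the arguments of the cosines have bounded imaginary parts. There $\|E\|_F=O^*(1/c)$, so the power series of $\Phi_\nu$ gives the last formula in (10). The stated difference is thus holomorphic and $O^*(1/c)$ on this polydisc. Cauchy's estimates bound its derivatives. $\square$

### B.3 Second-order sets

**Lemma 7.** *For $\Lambda_\tau$, the spectrum of $E$ consists of $N(1-\theta)$ pairs $\pm\cos\pi m\tau$ and $N\theta$ pairs $\pm\cos\pi m'\tau$. Under $(\star)$,*
$$\min_\tau J(\Lambda_\tau)=b(\theta)+O^*(1/c),$$
*and every minimizing $\tau\in[0,\frac12]$ equals $\frac1{2c}+\frac\eta{c^2}$ with $\eta=O^*(c^{-1/2})$.*

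**Proof.** The two diagonal blocks of $E$ vanish, and the off-diagonal block is the circulant $[K(n-n'-\tau)]$. Its eigenvalues are
$$\tfrac12\big(e(-\ell\tau/N)+e(\ell'\tau/N)\big),$$
where $\ell,\ell'\in[N_1,N_2]$ and $N$ divides $\ell+\ell'$. If $\ell+\ell'=kN$, the modulus is $|\cos\pi k\tau|$. There are $N(1-|k-c|)_+$ such pairs $(\ell,\ell')$. The first assertion follows.

By Lemma 6 and (10), the delay $1/(2c)$ gives $J=b(\theta)+O^*(1/c)\le1$. For a minimizing delay, (10) therefore shows that $\|m\tau-\frac12\|$ and $\|m'\tau-\frac12\|$ are $O^*(1/c)$. Since $|m-m'|=1$, we get $\tau=O^*(1/c)$, and then $\|c\tau-\frac12\|=O^*(1/c)$.

Lemma 6 now applies with $x=0$, $d_n=c\tau$ and $L=O^*(1)$. It gives
$$J=4\eta^2+r^2b(\theta)+O^*(1/c).$$
As $b(\theta)\ge1/(2N)$, minimality forces $r=1$ and $\eta=O^*(c^{-1/2})$. $\square$

### B.4 Proof of Theorem 1 (Section 4.1)

The bounds on $w$ follow from Lemma 1 and $W(0)=b(\theta)$. The assertion about second-order sets follows from Lemma 7 and (9).

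By (6), a minimizer of $W$ with mean zero has $x_n=O^*(1)$. Lemma 6 with $d_n=\frac12$, together with (10), gives
$$\min J\le w+O^*(1/c).\tag{12}$$

**Claim.** *No $x$ satisfies both $W(x)\le w+O^*(c^{-1/8})$ and $u_n=\pm u_0+O^*(c^{-1/8})$ for all $n$, with signs depending on $n$.*

Indeed, Lemma 3 would give $\mathcal H(x)=O^*(c^{-1/8})$. By (6), $x$ would be constant up to $O^*(c^{-1/16})$. Then $e(c)=\pm1+O^*(c^{-1/16})$. Since $N\theta$ is a positive integer, this forces $\theta=\frac12$. But then $W(x)\ge\frac14-O^*(c^{-1/16})$, whereas $w<0.18$ by Lemma 5. This proves the claim.

Now take an optimal set. By (10) and (12), every entry of $E$ is $O^*(1/c)$. Since $|K_0(t)|\ge2\|t\|/N$,
$$\|t_i-t_j\|\cdot\big\|c(t_i-t_j)-\tfrac12\big\|=O^*(1/c)\qquad(i\ne j).\tag{13}$$
The phases $ct_i$ are well defined modulo $1$, because $cN$ is an integer.

*Step 1: the points lie near one uniform grid.* Suppose that two points, say $t_1$ and $t_2$, satisfy $\|t_1-t_2\|>c^{-3/4}$. Every point is at distance at least $c^{-3/4}/2$, modulo $1$, from one of these two. By (13), every phase is then within $O^*(c^{-1/4})$ of $ct_1$ or $ct_1+\frac12$. This divides the points into two classes.

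Within a class, $|\cos\pi c(t_i-t_j)|=1-O^*(c^{-1/2})$, so $K_0(t_i-t_j)=O^*(1/c)$. Each difference is therefore within $O^*(1/c)$ of an integer not divisible by $N$. Thus each class has at most $N$ points, and hence exactly $N$. It is a translate of $\{n+x_n/c\}$, where $x_n=O^*(1)$ and $u_n=u_0+O^*(c^{-1/4})$.

By (5), the entries within this class contribute $8\mathcal H(x)+O^*(c^{-1/2})$ to the expression for $J$ in (10). Choose the class with the smaller $\mathcal H(x)$. Since $\mathcal H(u)=O^*(c^{-1/2})$, we obtain $W(x)\le J+O^*(c^{-1/2})$. With (12), this contradicts the claim. After a translation, all points therefore lie within $c^{-3/4}$ of integers.

*Step 2: the points form pairs.* Two points near the same integer modulo $N$ have $|K_0(t_i-t_j)|\ge\frac12$. Their phases thus differ by $\frac12+O^*(1/c)$ modulo $1$. Three points cannot have this property pairwise, so there are exactly two near each integer. Lemma 6 applies with $L=c^{1/4}$ and gives
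$$J=4\langle\eta_n^2\rangle+W(x)+\big[\mathcal H(ru)-\mathcal H(u)\big]+O^*(c^{-1/4}).\tag{14}$$

*Step 3: the pairs are in quadrature.* Let $r,r'\in1+4\mathbb Z$ and $|u|=|u'|=1$. If $rr'>0$, then
$$|ru-r'u'|^2\ge rr'|u-u'|^2.$$
If $rr'<0$, then
$$|ru-r'u'|^2=(r+r')^2+|rr'|\,|u+u'|^2\ge|u-u'|^2+4|u+u'|^2.$$
So the bracket in (14) is nonnegative, term by term in (5). Comparing (12) and (14) gives
$$J=w+O^*(c^{-1/4}),\qquad W(x)=w+O^*(c^{-1/4}),\qquad\eta_n=O^*(c^{-1/8}),\tag{15}$$
and shows that the bracket is $O^*(c^{-1/4})$.

If $|r_j|\ge3$ for some $j$, the two inequalities above then give $u_n=\pm u_j+O^*(c^{-1/8})$ for all $n$. This contradicts the claim. Hence every $\bar d_n=\frac12$, and the theorem follows from (9) and (15). $\square$

### B.5 Proof of Theorems 2 and 3 (Sections 4.2 and 4.3)

First suppose that $\theta\le1/20$ or $\theta=1/2$. Give an optimal set the coordinates $(x,\eta)$ of (15), and translate it so that $\langle x_n\rangle=0$.

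By Lemma 2 and (6), or by Lemma 5, we have $x_n=x_n^\circ+O^*(c^{-1/8})$. Here $x^\circ=0$ in the first case, and $x^\circ$ is one of $\pm x^*$ in the second. Thus $(x,\eta)$ lies in the convex set
$$\mathcal U=\big\{(x,\eta):\ \langle x_n\rangle=0,\ \ |x_n-x_n^\circ|\le c^{-1/9},\ \ |\eta_n|\le c^{-1/9}\big\}.$$

By the same lemmas, the quadratic term of $W$ at $x^\circ$ is at least $\frac15\mathcal H$. On the subspace $\langle x_n\rangle=0$, the Hessian of $W(x)+4\langle\eta_n^2\rangle$ at $(x^\circ,0)$ is therefore at least $N^{-a}I$, with $a$ absolute.

The third derivatives of $W$ are $O^*(1)$. By Lemma 6, the Hessian of $J$ at any point of $\mathcal U$ differs from the one just considered by $O^*(c^{-1/9})$. So $J$ is strictly convex on $\mathcal U$ and has only one minimizer there.

A cyclic shift of the index $n$ translates the sampling set and preserves $J$. A shift by the period of $x^\circ$ also preserves $\mathcal U$, so it fixes the minimizer. The optimal set is thus invariant under translation by $1$ if $\theta\le1/20$, and by $2$ if $\theta=1/2$. Formula (3) follows from (1) and Lemma 7. This proves Theorem 2 and, with Lemma 5, part 3 of Theorem 3.

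Now let $\theta\ge1/4$. By (12) and Lemma 4,
$$\min J\le0.997\,b(\theta)+O^*(1/c).$$
By Lemma 7, this is smaller than the cost of every second-order set. This proves part 1.

A translation preserving a set of $2N$ points has order dividing $2N$, so it is a multiple of $\frac12$. For an optimal set it must be an integer, by Step 1 of Appendix B.4. If $N$ is prime, any nonzero integer translation generates translation by $1$. The set would then be second-order, contrary to part 1. This proves part 2. $\square$

### B.6 Proof of Proposition 1 (Section 4.4)

By Lemma 7, a best second-order set has coordinates $x_n=0$ and $\eta_n=\eta=O^*(c^{-1/2})$. By cyclic symmetry, the derivatives $\partial J/\partial x_n$ at this point are all equal, and so are the derivatives $\partial J/\partial\eta_n$. The former sum to zero by translation invariance, and the latter by optimality of the delay. The point is therefore critical.

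By (5), the quadratic term of $W$ at $0$ is $\sum_\xi h(\xi)|\hat x(\xi)|^2$, where
$$h(\xi)=16\,b(\xi)+2\pi^2\big[b(\theta+\xi)+b(\theta-\xi)-2b(\theta)\big].$$
This function is even, and
$$h(\xi)=\begin{cases}(16+4\pi^2)\,\xi(\theta_*-\xi),&0\le\xi\le\theta,\\(16+4\pi^2)\,b(\xi)-4\pi^2\theta,&\theta\le\xi\le\frac12.\end{cases}$$
The second branch is increasing. If $\theta<\theta_*$, then $h(\xi)\ge(\theta_*-\theta)/N$ at all nonzero frequencies. If $\theta>\theta_*$, then $h(\theta)\le-(\theta-\theta_*)/N$, and $\theta$ is itself one of the frequencies.

The irrationality measure of $\pi^2$ is less than $6$ [15]. Thus $|j\pi^2-j'|\ge C j^{-5}$ for all integers $j\ge1$ and $j'$, with an absolute $C>0$. Taking $j=N\theta$ and $j'=4N(1-\theta)$ gives $|\theta-\theta_*|^{-1}=O^*(1)$. The $O^*(1/c)$ error in the Hessian from Lemma 6 therefore cannot change either conclusion. $\square$

### B.7 Proof of Proposition 2 (Section 5.1)

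By Theorem 2, an optimal set is a translate of $\Lambda_\tau$, and the set determines $\tau\in[0,\frac12]$. Put $z=\cos^2\pi m\tau$ and $z'=\cos^2\pi m'\tau$. Lemma 7 gives
$$z=\frac{\pi^2}{4c^2}\big(\theta^2+O^*(c^{-1/2})\big),\qquad z'=\frac{\pi^2}{4c^2}\big((1-\theta)^2+O^*(c^{-1/2})\big).$$
Hence $0<z<z'<1$. Setting the derivative in (3) equal to zero gives, for the criterion $\nu\in\{1,2\}$,
$$\frac{F_\nu'(q^2z')}{F_\nu'(q^2z)}=-\frac{(1-\theta)\,m\sin2\pi m\tau}{\theta\,m'\sin2\pi m'\tau}.$$
For a given $\tau$, the right side depends on neither $\nu$ nor $q$.

The ratio $F_2'(s)/F_1'(s)=(3+s)/(1-s)$ is strictly increasing. So the left side takes different values for $\nu=1$ and $\nu=2$, and one delay cannot be optimal for both criteria.

For $\nu=1$, the left side is $\big((1-q^2z)/(1-q^2z')\big)^2$, which is strictly increasing in $q$. So one delay cannot minimize $\mathsf D$ at two different SNRs. $\square$
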